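\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Repeated Shuffles for Semiring Programs\\ in Parallel External Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many MapReduce programs, PageRank among them, execute the same shuffle step round after round.
The I/O-complexity of one step is well understood, but the counting arguments behind it cannot tell whether $R$ steps cost more than one.
We show that for semiring programs on random sparse matrices they cost $R$ times as much, unless blocks are very small.

The task is to compute $A^Rx$ exactly, where the $H=kN$ non-zero positions of the $N\times N$ matrix $A$ are given by $k$ random permutations.
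Programs may neither subtract nor branch on values, but they may recompute, rearrange the calculation, and preprocess $A$ for free.
Fix $0<\eps<1$, let $3\le k\le N^{\eps/200}$, and let $R$ and the cache size $M\ge3B$ be at most $N^{1-\eps}$.
With high probability, the parallel I/O-complexity on $P\le H/B$ processors is $\Theta(R\frac{H}{PB}\log_dN)$, where $d=\max\{2,\min\{\frac MB,\frac H{PB}\}\}$, provided that the block size $B$ is at least $(\log\log N)^6\log_dN$.
For smaller blocks we obtain $\Omega(RH/(P(\log\log N)^6))$.
On the same matrices, semiring MapReduce programs with tasks of size $M$ need $\Omega(R)$ rounds if a round moves $O(H)$ elements, and $\Omega(R/\log N)$ rounds even if it moves $N^{2-\eps}/R$ elements.
\end{abstract}

\section{Introduction}
In the MapReduce framework~\cite{DG04}, workers communicate only in the shuffle step that ends the map part of a round.
Greiner and Jacob~\cite{GJ11} analysed this step in the parallel external memory (PEM) model, and showed that for the usual parameters it is as expensive as sorting.
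They had two purposes.
One was to bound the I/O-efficiency that an algorithm loses by being expressed in MapReduce.
The other was to obtain lower bounds on the number of rounds, by dividing a PEM lower bound by the cost of a shuffle.

Both purposes lead beyond a single round.
A program with $R$ rounds pays for $R$ shuffles.
Each may be optimal on its own while the program as a whole is far from optimal, since a PEM algorithm can merge rounds, overlap them, or invest in a layout that makes later rounds cheap.
Likewise, the division gives a useful bound on rounds only for a problem that is known to be much harder than one shuffle.

In this paper, we treat both questions for the basic iterative task, repeated multiplication with one sparse matrix.
We work in the semiring model, as the known bounds for one multiplication do.
On random sparse matrices, and for a wide range of parameters, it is optimal up to a constant factor to perform the $R$ shuffles one after another.

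\paragraph{Iterated MapReduce}
One round can multiply a matrix $A$ with a vector $x$.
The map operation for $u$ emits $\langle v,a_{vu}x_u\rangle$ for each non-zero entry of column $u$, and the reduce operation for $v$ adds up its values.
Repeating this $R$ times yields $A^Rx$.
Over the non-negative reals this is the power iteration behind PageRank.
Over $(\min,+)$ it is the Bellman--Ford iteration for shortest walks with exactly $R$ arcs.

The \emph{conformation} of $A$, i.e., the set of its non-zero positions, is the same in all rounds.
This often allows savings.
If $A$ describes a mesh, the matrix powers kernel of Demmel et al.~\cite{DHMY07} performs many iterations for the communication cost of one.
If $R\ge B$ \emph{independent} vectors are stored coordinate by coordinate, then any matrix with $H\ge N$ non-zero entries can be applied to all of them with $O(RH/B)$ I/Os, so the logarithmic factor of sorting disappears (cf.~\cite{GJ10}).

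The repetition also defeats the usual lower bound technique, which compares the number of programs with the number of conformations.
There are only $2^{O(H\log N)}$ conformations, however large $R$ is, and this number is exhausted by the programs for a single shuffle.

\paragraph{Related work}
Aggarwal and Vitter~\cite{AV88} introduced the external memory model and the counting argument for permuting.
Bender et al.~\cite{BBFJV10} extended the argument to one sparse matrix vector product over a semiring.
The work closest to ours is~\cite{GJ11}, which carries these bounds over to the PEM model of Arge et al.~\cite{AGNS08}.

Communication bounds for several iterations are known for the dependency graphs of stencil and mesh computations~\cite{SS14,SCKD14}, see also the survey~\cite{BCDHKS14}.
Arguments in the style of Hong and Kung~\cite{HK81} count the elements that must be transferred.
As $O(RH)$ elements suffice, they cannot give more than one scan per iteration.
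Jacob, Lieber and Sitchinava~\cite{JLS14} proved that $\Theta(\log N)$ successive permuting steps are necessary for a list contraction game in the PEM model.
There, an adversary reveals a new random matching in every stage.
Our programs know the only random object, the conformation, from the start.

For MapReduce, Pietracaprina et al.~\cite{PPRSU12} gave round lower bounds for conventional matrix multiplication.
Roughgarden et al.~\cite{RVW18} showed that, in an unrestricted model with polynomially many machines, bounds beyond $\log_MN$ for problems in $\mathsf P$ would separate complexity classes.
Running time bounds for walks with a given number of arcs are known for $(\min,+)$ branching programs~\cite{JS16} and under fine-grained hypotheses~\cite{KP23}.
Finally, I/O bounds of the sorting type can fail if elements may be encoded arbitrarily~\cite{LLL26}, so the restriction on the operations is a real one.

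\paragraph{Our contribution}
Theorem~\ref{thm:io} shows that computing $A^Rx$ on a random sparse conformation requires $R$ times the parallel I/Os of sorting the non-zero entries.
It applies for $R,M\le N^{1-\eps}$, for between $3$ and $N^{\eps/200}$ entries per column, and for $B\ge(\log\log N)^6\log_dN$, with a weaker bound for smaller $B$.
We know of no earlier bound for this task that exceeds both one shuffle in total and one scan per iteration.

The bound is not tied to the usual iteration.
It covers every straight-line program that uses only addition and multiplication.
This includes redundant computation on overlapping neighbourhoods, repeated squaring, asynchronous propagation of partial sums, and the use of precomputed powers of $A$ in any layout.
Hence MapReduce loses only a constant factor against all such programs.
Theorem~\ref{thm:rounds} gives the corresponding bounds on rounds, which are polynomial in the input size when $R$ is.

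\paragraph{Outline}
Section~\ref{sec:model} defines semiring programs, and Section~\ref{sec:mr} relates them to MapReduce and BSP$^*$.
Section~\ref{sec:upper} collects the upper bounds.
Section~\ref{sec:lower} states the lower bounds and explains the argument.
The complete proofs are in Appendix~\ref{app}.

\section{Semiring programs in the parallel external memory model}
\label{sec:model}
There are $P$ processors, each with an internal memory of $M$ elements.
They share an unbounded external memory that is divided into blocks of $B$ elements.
In one parallel I/O, each processor may read or write one block.
Concurrent reads are allowed and concurrent writes are not.
As in~\cite{GJ11}, we assume $M\ge3B$ and $P\le H/B$.
Logarithms are binary unless a base is given, and
\[ d=\max\Bigl\{2,\min\Bigl\{\frac MB,\frac{H}{PB}\Bigr\}\Bigr\}. \]

A \emph{random conformation} is given by $k$ independent uniform permutations $\pi_1,\dots,\pi_k$ of $[N]=\{1,\dots,N\}$.
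Its graph $G$ has the $H=kN$ arcs $u\to\pi_i(u)$, where $i$ is the \emph{colour} of the arc.
The entry $a_{vu}$ of $A$ is an indeterminate if there is an arc $u\to v$, and zero otherwise.
Parallel arcs share their entry.

A \emph{semiring program} is a fixed sequence of instructions.
It may depend arbitrarily on $G$ and $R$, but not on the values of $A$ and $x$.
An element is a polynomial with non-negative coefficients in the entries of $A$ and $x$.
Internal memories are initially empty.
External memory initially holds $x$, stored contiguously, and any number of further blocks of polynomials in the entries of $A$ alone.
Thus preprocessing of $A$ is free.
Between two I/Os, a processor may replace its memory content by any $M$ polynomials with non-negative coefficients in the elements it holds.
At the end, $y=A^Rx$ must be stored in external memory in the same layout as $x$.

Our lower bounds also cover two variants of the task.
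The first asks for $y=p(A)x$, where $p$ is a polynomial of degree $R$ with non-negative coefficients.
In the second, addition and multiplication are read as $\min$ and $+$, and the program only has to produce the right values of $A^Rx$ on all non-negative real inputs.

\section{A comparison to MapReduce and BSP$^*$}
\label{sec:mr}
A round of a \emph{semiring MapReduce program} consists of a layer of map tasks and a layer of reduce tasks.
A task reads entries of $x$, precomputed polynomials in the entries of $A$, and elements emitted in earlier layers.
It emits polynomials with non-negative coefficients in what it has read.
The keys, i.e., which task reads which element, may depend on $G$ and $R$ only.
The \emph{size} of a task is the number of elements it reads and emits, and the \emph{volume} of a round is the total size of its tasks.

A BSP$^*$ super-step in which each processor sends and receives one block is simulated by two parallel I/Os~\cite{GJ11}.
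So our I/O bound applies to this model too, if loading the input and storing the output count as block transfers.
For $P\ge2RkN^\eps\log N$ it even holds with unlimited internal memory and $d=\max\{2,H/(PB)\}$.
Indeed, a processor that performs at most $R\frac H{PB}\log N$ I/Os can keep everything it reads, and form the blocks it writes, within $2R\frac HP\log N\le N^{1-\eps}$ cells.

\section{Upper bounds for repeated shuffles}
\label{sec:upper}
The upper bounds follow from known algorithms and are listed in Table~\ref{tab}.
For one iteration, we form the $H$ elementary products, bring them into row order, and add up each row.
With the parallel merge sort, this takes $O(\frac H{PB}\log_dN)$ parallel I/Os~\cite{GJ11,Gre12}, a bound that absorbs the $O(\log P)$ I/Os for scattering and gathering.
Alternatively, each product can be fetched directly.
For very large $R$ it is cheaper to precompute $A^R$ and to scan it once.

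\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|}
\hline
$R$ shuffles by sorting & $O\bigl(R\frac H{PB}\log_dN\bigr)$\\ \hline
$R$ direct shuffles & $O\bigl(R(\frac HP+\log P)\bigr)$\\ \hline
Precomputed $A^R$ & $O\bigl(\frac{N^2}{PB}\bigr)$\\ \hline
\end{tabular}
\caption{Parallel I/Os that suffice to compute $A^Rx$.}
\label{tab}
\end{table}

In MapReduce, the precomputed matrix $A^s$ can be applied in one round of volume $O(Nk^s)$ with tasks of size $O(k^s)$.
So $R$ rounds of volume $O(H)$ suffice.
For constant $k$ and $\delta>0$, so do $O(\lceil R/\log N\rceil)$ rounds of volume $N^{1+\delta}$ with tasks of size $N^\delta$.

\section{Lower bounds for repeated shuffles}
\label{sec:lower}
Throughout, $0<\eps<1$ is fixed and hidden constants depend only on $\eps$.
``With high probability'' means with probability $1-o(1)$ as $N\to\infty$.
Both theorems also hold for the two variants from Section~\ref{sec:model}.

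\begin{theorem}
\label{thm:io}
Let $3\le k\le N^{\eps/200}$.
With high probability, a random conformation has the following property.
For all $R,M\le N^{1-\eps}$, $B\le M/3$ and $P\le H/B$, every semiring program for $A^Rx$ performs
\[ \Omega\left(R\cdot\left(\frac H{PB}+\min\left\{\frac{H}{P(\log\log N)^6},\ \frac H{PB}\log_dN\right\}\right)\right) \]
parallel I/Os.
In particular, for $B\ge(\log\log N)^6\log_dN$ the complexity is $\Theta(R\frac H{PB}\log_dN)$.
\end{theorem}

\begin{theorem}
\label{thm:rounds}
Let $3\le k\le N^{\eps/200}$.
With high probability, a random conformation has the following property.
For all $R,M\le N^{1-\eps}$, every semiring MapReduce program for $A^Rx$ with tasks of size at most $M$ and rounds of volume at most $W$ has $\Omega(RH/W)$ rounds.
If $RW\le N^{2-\eps}$, it also has $\Omega(R/\log N)$ rounds.
\end{theorem}

For constant $k$, the ranges of $R$ and $M$ in Theorem~\ref{thm:io} are best possible up to the $\eps$.
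For $R\gg N$ the precomputed power is faster, and for $M\gg N$ one processor can do everything in internal memory.
The proof has three parts.

\subsection*{Following a walk}
Each walk of $R$ steps in $G$ contributes a monomial to the output.
We trace this monomial from its factor $x_u$ through the program, using derivation trees as in the work of Jerrum and Snir~\cite{JS82}.
A program might advance far along the walk with one multiplication, or assemble the walk out of order.
With the Lov\'asz Local Lemma, we construct a distribution on walks that avoids the long shortcuts of the given program and still resembles the random walk.
For these walks, most of the progress happens in short steps between elements that can be labelled with a vertex and an iteration number.

\subsection*{A counting bound that can be reused}
We cut the program into windows of slightly fewer than $H$ block transfers.
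The possible patterns of reads and writes in \emph{one} window are few enough for a union bound.
We prove that, for all patterns at once, a small set of labelled elements can connect only a small fraction of the short walks of $G$ along short routes.
This is a property of $G$ alone, so it can be applied to every window and every iteration.

A fast program has short routes, but it may hold many copies of each value.
We therefore keep only a random sample of its elements, which still meets every route at short intervals (cf.~\cite{UY91}).
The sampling rate is about $1/\log_dN$, and this is the source of the logarithmic factor.

\subsection*{Asynchrony}
Different walks may pass the same iteration in different windows, and one window may work on all iterations at once.
However, each single walk visits the windows in order.
This leaves few possible schedules, and a large deviation bound for walks on expanders handles all of them together.

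\section{Conclusion}
For semiring programs on random sparse conformations, and in the ranges of Theorem~\ref{thm:io} with blocks that are not too small, the cost of the shuffle step cannot be amortised over the rounds.
The plain MapReduce iteration is then optimal up to a constant factor.
Dividing the PEM bound by the cost of a shuffle gives the right number of rounds of linear volume.

Several questions remain.
For small blocks, our bound falls short of $RH/P$ by a factor of up to $(\log\log N)^6$, and we do not know whether a program can gain anything there.
We have not treated denser matrices.
The theorems also say nothing about programs that subtract, that branch on the values, or that only approximate the result.

\appendix
\section{Lower bounds}
\label{app}
We assume that $N$ is large and write
\[ \ell=\log\log N,\qquad n=\lceil H/\ell^4\rceil,\qquad L=\lceil41\log N\rceil. \]
If $k\le\log^6N$, put $\lambda=0.95$ and $\sigma=\lceil170\ell\rceil$.
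Otherwise put $\lambda=k^{-1/3}$ and $\sigma=6$.
In both cases $\lambda\le0.95$, $\sigma=O(\ell)$, and
\begin{equation}
\label{eq:par}
\lambda^\sigma\le\frac1{k\log^6N},\qquad
k^{\lfloor(\sigma-1)/2\rfloor}\ge\log^2N,\qquad
(2ek)^{3\sigma+2}\le N^{\eps/8}.
\end{equation}

\subsection{Properties of a random conformation}
Let $\Pi$ be the transition matrix of the random walk on $G$, and let $J$ be the matrix with all entries $1/N$.
Both are doubly stochastic.
A vertex is \emph{tame} if the vertices within undirected distance $3\sigma$ of it induce a tree.
Here loops and pairs of parallel or opposite arcs count as cycles.

\begin{lemma}
\label{lem:graph}
With high probability, $\|\Pi-J\|\le\lambda$ and all but $\sqrt N$ vertices are tame.
\end{lemma}
\begin{proof}
On the complement of the all-ones vector, the norm of a sum of three independent uniform permutation matrices tends to $2\sqrt2$ in probability~\cite{BC19,AO76}.
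Now $\Pi$ is the average, over all triples of colours, of the transition matrix $\Pi'$ of the triple.
Since $\|\Pi'-J\|\le1$ and $2\sqrt2/3<0.945$, the expected excess of $\|\Pi'-J\|$ over $0.945$ is $o(1)$.
The triangle inequality and Markov's inequality give $\|\Pi-J\|\le0.95$ with high probability.

For $k>\log^6N$ we use the matrix Bernstein inequality~\cite{Tro12}.
A sum of $k$ independent $N\times N$ matrices of mean zero and norm at most one has norm at least $u$ with probability at most $2N\exp(-u^2/(2k+2u/3))$.
We apply it to $k(\Pi-J)$ with $u=k^{2/3}$.

To test whether a vertex is tame, we expose at most $(2k)^{3\sigma+2}\le N^{1/8}$ arcs in breadth-first order.
Each leads to a vertex seen before with probability $O(N^{-7/8})$.
So the expected number of vertices that are not tame is $O(N^{1/4})$.
\end{proof}

The next lemma is our only counting argument.
Let $\mathcal F$ be a family of at most $N^{3n}$ binary relations on $[N^2]$ that is fixed independently of $G$.
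We use it for a single family, consisting of equality and the relations defined in Section~\ref{sec:blocks}.

A \emph{marking} consists of a relation from $\mathcal F$ and two disjoint finite sets $Z,Z'$ of tokens.
Each token has a \emph{place} in $[N^2]$ and a vertex.
Tokens $z\in Z$ and $z'\in Z'$ are \emph{near} if their places are related, and we require that each $z'$ is near at most $N^{1-\eps/2}$ tokens.
A walk is \emph{served} if it starts at a tame vertex and leads from the vertex of $z$ to the vertex of $z'$ for some near pair $(z,z')$.

\begin{lemma}
\label{lem:count}
With high probability, for every marking and every $1\le s\le3\sigma$, the fraction of served walks among the $Nk^s$ walks with $s$ arcs is at most
\[ \frac{128s}{\eps H}\Bigl(k^{-\lfloor(s-1)/2\rfloor}\,(|Z|+|Z'|)+n\Bigr). \]
\end{lemma}
\begin{proof}
Suppose that a marking serves a larger fraction $\rho$.
We first extract many served walks on few tokens, and then show that $G$ is unlikely to contain such a structure.

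Put $\alpha=\lfloor(s-1)/2\rfloor$ and $\beta=s-1-\alpha\ge\alpha$.
Each arc $\gamma$ is the $(\alpha+1)$th arc of $k^{\alpha+\beta}$ walks.
Let $\rho_\gamma$ be the served fraction of these, so that $\sum_\gamma\rho_\gamma=\rho H$.
Form sets $U$ and $U'$ by including each vertex independently with probability $k^{-\alpha}$ and $k^{-\beta}$, respectively.
Keep the tokens of $Z$ with a vertex in $U$, the tokens of $Z'$ with a vertex in $U'$, and the served walks from $U$ to $U'$.
Let $X_\gamma$ count the kept walks with $(\alpha+1)$th arc $\gamma$.
Then $\E X_\gamma=\rho_\gamma$.

By tameness, two served walks with $(\alpha+1)$th arc $\gamma$ agree before $\gamma$ if they have the same start, and after $\gamma$ if they have the same end.
Given that one of them is kept, the expectation of $X_\gamma$ is therefore at most $1+k^\beta k^{-\beta}+k^\alpha k^{-\alpha}+\rho_\gamma\le4$.
Hence $\E X_\gamma^2\le4\rho_\gamma$, and $X_\gamma>0$ with probability at least $\rho_\gamma/4$.

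In expectation, the kept walks thus use at least $\rho H/4$ distinct arcs, while the number $y$ of kept tokens is at most $k^{-\alpha}(|Z|+|Z'|)$.
So in some outcome they use at least $\frac{32s}\eps(y+n)$ arcs.
Number the kept tokens, choose a near pair for each kept walk, and list the walks in the order of their second tokens.
Delete every walk all of whose arcs occur earlier in the list.
There remain
\[ m\ge\tfrac{32}\eps(y+n) \]
walks, each with an arc that is \emph{new} when the walk is listed.

Fix $s$, $y$ and $m$.
We describe such a list by the following data:
\begin{itemize}
\item the relation and the kept tokens, with at most $N^{3n}(2N^3)^y$ choices;
\item the non-decreasing sequence of second tokens, with at most $2^{m+y}$ choices;
\item the first tokens, with at most $N^{(1-\eps/2)m}$ choices;
\item the colour of each arc of each walk and whether it is new, with at most $(2k)^{sm}$ choices;
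\item the heads of all new arcs except the last new arc of each walk.
If there are $j\le sm$ new arcs, these are $N^{j-m}$ choices.
\end{itemize}
This determines the walks one after another.
An old arc is determined by its colour and either of its ends.
A served walk does not repeat an arc, so the head of its last new arc is found by following old arcs backwards from its end.

Any $j$ prescribed coloured arcs are present with probability at most $(e/N)^j$, because $N(N-1)\cdots(N-i+1)\ge(N/e)^i$ for $i\le N$.
By~\eqref{eq:par}, a list therefore exists with probability at most
\[ N^{3n}(4N^3)^y\bigl(2(2ek)^sN^{-\eps/2}\bigr)^m\le N^{4(n+y)-\eps m/4}\le N^{-\eps m/8}. \]
The sum of this over $s\le3\sigma$, $y\le m$ and $m\ge n$ is $o(1)$.
\end{proof}

From now on, $G$ is a fixed graph that satisfies both lemmas, and $\Pr$ refers to the stationary random walk $(w_i)$ on it.
We call $i$ a \emph{position}, and the move from $w_{i-1}$ to $w_i$ \emph{step} $i$.
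Since $\|\Pi^j-J\|\le\lambda^j$, all vertex sets $S,S'$ satisfy
\begin{equation}
\label{eq:mix}
\Pr[w_i\in S,\ w_{i+j}\in S']\le\frac{|S||S'|}{N^2}+\frac{\lambda^j\sqrt{|S||S'|}}{N}.
\end{equation}
For $j\ge L$, all entries of $N\Pi^j$ lie within $N^{-2}$ of $1$.
Call a set of positions \emph{spread} if its consecutive gaps are at least $L$.
Then $m$ spread positions all visit $S$ with probability at most $(2|S|/N)^m$.

\subsection{Following a walk through a program}

\paragraph{Normalisation}
We describe both kinds of program by \emph{items} and \emph{phases}, in the spirit of~\cite{HK81}.
An item holds a polynomial.
A phase is a non-empty set of at most $4M$ items, and every item lies in some phase.
An \emph{initial} item holds some $x_u$ or a polynomial in the entries of $A$.
Any other item is given as a polynomial with non-negative coefficients in earlier items that lie together with it in one phase.
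The \emph{volume} $Q$ is the sum of the sizes of all phases.

In a MapReduce program, the items are the elements read or emitted, and each task is a phase.

In a PEM program with $T$ parallel I/Os, we cut the I/Os of each processor into \emph{pieces} of $\lceil M/B\rceil$, the last of which may be shorter.
Between two pieces we take a \emph{snapshot} of the internal memory, directly after the last I/O of the earlier one.
A \emph{container} is a snapshot, an initial block that is read, or the block produced by one write operation.
The items are the occupied cells of the containers.
The phase of a piece consists of the items in the blocks it reads or writes and in the snapshots at its ends.
It has at most $4M$ items.
Each snapshot follows a full piece and lies in two phases, so
\begin{equation}
\label{eq:vol}
Q\le3PTB.
\end{equation}

A monomial of a non-initial item is obtained by choosing a term of its defining polynomial and one monomial from each factor of that term.
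Conversely, every such choice gives a monomial, as nothing cancels.
Continuing down to the initial items yields a tree, a \emph{derivation} of the monomial.
Coefficients play no role in what follows.

The \emph{type} of $x_u$ is $(1,0,\mathbf 1_u)$ and the type of $a_{vu}$ is $(0,1,\mathbf 1_v-\mathbf 1_u)$, where $\mathbf 1_u\in\mathbb Z^N$ is a unit vector.
The type of a monomial is the sum of the types of its factors.
A walk $w_0,\dots,w_R$ that ends in $v$ has the monomial $x_{w_0}\prod_ia_{w_iw_{i-1}}$, of type $(1,R,\mathbf 1_v)$.
It is \emph{simple} if its vertices are distinct.
We use only the following consequence of correctness.
\begin{itemize}
\item[$(*)$] The output $y_v$ contains the monomial of each simple walk of $R$ steps that ends in $v$, and all its monomials of degree $R+1$ have type $(1,R,\mathbf 1_v)$.
Either no output has a monomial of degree above $R+1$, or none has one of degree below $R+1$.
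\end{itemize}

This is clear for $A^Rx$ and $p(A)x$.
For $(\min,+)$ we argue as in~\cite{JS82}.
Scaling up the input removes the effect of the constants.
So each non-negative linear form has the same minimum on the exponent vectors of $y_v$ as on those of the walks to $v$.
The two convex hulls therefore give the same polyhedron when the non-negative orthant is added.
Hence each monomial of $y_v$ dominates a convex combination of walks.
It has degree at least $R+1$, and it has their type in the case of equality.
Finally, no other walk uses only the variables of a given simple walk.
Thus a simple walk is a vertex of the polyhedron and must occur in $y_v$.

We ignore all items that occur in no derivation of a simple walk of $R$ steps in an output.

\begin{lemma}
\label{lem:type}
All monomials that an item contributes to such derivations have the same type.
\end{lemma}
\begin{proof}
Let the item contribute $m_1$ to $m_1q_1$ in $y_{v_1}$, and $m_2$ to $m_2q_2$ in $y_{v_2}$.
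Exchanging the subtrees shows that $m_2q_1$ occurs in $y_{v_1}$ and $m_1q_2$ in $y_{v_2}$.
Their degrees add up to $2(R+1)$, so by $(*)$ both equal $R+1$.
Again by $(*)$, $m_1q_1$ and $m_2q_1$ have the same type.
\end{proof}

For an item $z$, let $\deg z$ be the second component of this type, and let the \emph{boundary} $\partial z$ be the support of the third.
In a derivation of a simple walk, $z$ contributes a set of $\deg z$ steps, which we split into maximal intervals $(i,j]$.
If $z$ does not contribute $x_{w_0}$, then $\partial z$ consists of the end vertices $w_i,w_j$ of these intervals.
If it does, then it has a first interval $(0,r]$, possibly with $r=0$.
We call $r$ its \emph{frontier} and the other intervals \emph{detached}.
In this case $\partial z$ consists of $w_r$ and the end vertices of the detached intervals.

\paragraph{Good walks}
Assume $Q\le N^{2-\eps/2}$, and put
\[ c=\lceil3/\eps\rceil,\qquad b=cL,\qquad\Lambda=2cL. \]
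An item is \emph{small} if $|\partial z|<b$.
Let $\partial^*z$ be $\partial z$ for a small item, and a fixed subset of $b$ boundary vertices otherwise.
For a phase $F$, let $S_F$ be the union of the boundaries of its small items, so that $|S_F|\le4Mb$.
For each choice of positions in $\{0,\dots,R\}$ and of an item or phase, each of the following is a \emph{bad event}.
\begin{enumerate}
\item[(B1)] The vertex $w_i$ is not tame; or $w_i=w_j$, where $j>i+\sigma$.
\item[(B2)] A set of $c$ spread positions all visit $\partial^*z$.
\item[(B3)] Two positions with a gap in $[L,\Lambda]$ both visit the boundary of a small item $z$.
\item[(B4)] A set of $c$ positions with consecutive gaps in $[L,2L]$ all visit $S_F$.
\item[(B5)] A set of $m$ spread positions all visit the boundary of a small item $z$.
Here $2\le m<c$, and some non-empty set of the $m-1$ gaps has a sum within $bL$ of $\deg z$.
\end{enumerate}
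A walk is \emph{good} if no bad event occurs.
Good walks are simple, since tameness excludes a repetition within $\sigma$ steps.

\begin{lemma}
\label{lem:mu}
There is a probability distribution $\mu$ on the good walks such that every event $E$ that depends on $q\ge1$ positions has $\mu(E)\le e^{O(q/\log N)}\Pr[E]$.
\end{lemma}
\begin{proof}
The bad events that involve a given position have total probability at most
\begin{align*}
&\text{(B1)}\quad N^{-1/2}+R/N+40\lambda^\sigma,
&&\text{(B2)}\quad QcR^{c-1}(2b/N)^c,\\
&\text{(B3)}\quad 2Q\Lambda(2b/N)^2,
&&\text{(B4)}\quad Qc(L+1)^{c-1}(8Mb/N)^c,\\
&\text{(B5)}\quad Q\textstyle\sum_{m=2}^{c-1}m2^m(2bL+1)R^{m-2}(2b/N)^m.
\end{align*}
For (B5), note that once the set of gaps is chosen, one gap has at most $2bL+1$ values given the others.
All five terms are $O(1/\log^2N)$.

Now draw $w_0,w_L,w_{2L},\dots$ independently and uniformly.
Use a further independent variable for each gap to fill it with a random walk conditioned on its two ends.
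Call the resulting distribution $\nu$.
It agrees with $\Pr$ on every walk of $R$ steps up to a factor $1\pm O(1/N)$.

For an event $E$, let $\Gamma(E)$ be the set of bad events other than $E$ that share a variable with $E$.
We use the Lov\'asz Local Lemma in the form of~\cite[Theorem~1.1]{HSS11}.
Suppose that numbers $\xi_D\in[0,1)$ satisfy $\nu(D)\le\xi_D\prod_{D'\in\Gamma(D)}(1-\xi_{D'})$ for all bad events $D$.
Then with positive probability no bad event occurs.
Conditioned on this, any event $E$ has probability at most $\nu(E)\prod_{D\in\Gamma(E)}(1-\xi_D)^{-1}$.

Take $\xi_D=2\nu(D)$.
If $E$ depends on $q$ positions, then each event of $\Gamma(E)$ involves one of $O(qL)$ positions.
Hence $\prod_{D\in\Gamma(E)}(1-\xi_D)\ge e^{-O(q/\log N)}$.
For a bad event we have $q\le c$, so the product is at least $1/2$ and the hypothesis holds.
Let $\mu$ be the conditional distribution.
\end{proof}

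\paragraph{Abstraction}
Fix one derivation for each good walk.
Its \emph{trajectory} is the sequence of items $z_0,z_1,\dots$ on the path from the leaf $x_{w_0}$ to the output.
These items are distinct, and their frontiers $r_0\le r_1\le\dots$ go from $0$ to $R$.
A pair $(z_j,z_{j+1})$ is a \emph{hop}, and $r_{j+1}-r_j$ is its \emph{progress}.

\begin{lemma}
\label{lem:hop}
On the trajectory of a good walk, all items are small, all detached intervals are shorter than $L$, and every hop has progress at most $\Lambda$.
\end{lemma}
\begin{proof}
The walk visits the whole boundary of every item in its derivation, and any $b$ positions contain $c$ spread ones.
By (B2), all these items are small.

Consider an item $z$ in the derivation that does not contribute $x_{w_0}$, and suppose that one of its intervals has length at least $L$.
Split the positions that visit $\partial z$ into clusters at all gaps of at least $L$.
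The first positions of the clusters are spread.
There are at least two of them, and by (B2) fewer than $c$.
Among their gaps, select those that contain an interval of $z$ of length at least $L$.
The sum of the selected gaps differs from $\deg z$ by at most the total extent of the clusters, which is less than $bL$.
This is (B5).
So all intervals of such items are shorter than $L$.

We now use induction along the trajectory, where $z_0$ has no detached interval.
Let $F$ be the phase in which $z_{j+1}$ is formed, and let $I$ be $(r_j,r_{j+1}]$ or a detached interval of $z_{j+1}$.
Then $I$ is tiled by detached intervals of $z_j$ and by intervals of the other children of $z_{j+1}$.
All tiles are shorter than $L$ and have their end vertices in $S_F$.
If $I$ were longer than $\Lambda$, we could start at its left end and move $c-1$ times to the first tile end that is at least $L$ further on.
This would give (B4).
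So $I$ has length at most $\Lambda$.
If it is detached, (B3) for $z_{j+1}$ shows that it is shorter than $L$.
\end{proof}

An item $z_j$ is \emph{compact} on a trajectory if all positions that visit $\partial z_j$ lie in $[r_j,r_j+\sigma]$.
In that case we give it the \emph{label} $(w_{r_j},r_j)$, consisting of a vertex and a \emph{level}.

An item receives at most one label.
To see this, let it be compact on two trajectories, with vertices $f$ and $f'$ at the frontier.
Each of $f,f'$ is reachable from the other in at most $\sigma$ steps, so $f=f'$ by tameness.
On both walks, each boundary vertex is then visited as many steps after $f$ as its distance from $f$ in the tree around $f$.
So the detached intervals have the same total length on both walks.
The frontier is $\deg z$ minus this length.

A hop is \emph{regular} if both its items are compact and its progress is at most $\sigma$.
A position is \emph{spoiled} if it is the frontier of an item of an irregular hop.

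\begin{lemma}
\label{lem:spoiled}
If $Q\le3RH\log N$, then the expected number of spoiled positions under $\mu$ is $O(R/\log^2N)$, and the expected total progress of the irregular hops is $O(R/\log N)$.
\end{lemma}
\begin{proof}
The assumption implies $Q\le N^{2-\eps/2}$, so $\mu$ is defined.
We count the frontiers of non-compact items, and the positions where a hop between compact items with progress above $\sigma$ starts.
Every spoiled position is one of these, or is next to one in the sequence of distinct frontiers.
By Lemma~\ref{lem:mu}, an event on two positions is at most twice as likely under $\mu$ as under $\Pr$.

Let $z$ be non-compact with frontier $r$.
By Lemma~\ref{lem:hop}, $z$ is small and $\deg z-bL\le r\le\deg z$.
Moreover, $r$ and some position beyond $r+\sigma$ both visit $\partial z$.
By~\eqref{eq:mix}, the expected number of such $r$ is at most
\[ 2Q(bL+1)\bigl(b^2R/N^2+20b\lambda^\sigma/N\bigr). \]

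For a phase $F$, let $V_r$ be the set of vertices in the labels of level $r$ of its items.
Then $\sum_r|V_r|\le|F|\le4M$.
A hop in $F$ between compact items with frontiers $r$ and $r+s$ requires $w_r\in V_r$ and $w_{r+s}\in V_{r+s}$.
Summing~\eqref{eq:mix} over $r$, over $\sigma<s\le\Lambda$ and over all phases bounds the expected number of these hops by
\[ 2Q\bigl(4M\Lambda/N^2+20\lambda^\sigma/N\bigr). \]

By~\eqref{eq:par}, both bounds are $O(R/\log^2N)$.
At most one hop of positive progress starts at each position, and its progress is at most $\Lambda=O(\log N)$.
This gives the second claim.
\end{proof}

\subsection{A bound on the volume}

\begin{lemma}
\label{lem:volume}
Every program has volume $Q=\Omega(RH)$.
\end{lemma}
\begin{proof}
We may assume $Q\le RH$, so that the phases can be numbered within $[N^2]$.
Let $Z_r$ contain a token for each pair of a phase and one of its items with level $r$.
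The place of the token is the phase, and its vertex is taken from the label.
With the equality relation, $Z_r$ and $Z_{r+s}$ form a marking, since $4M\le N^{1-\eps/2}$.

If a regular hop leads from frontier $r$ to $r+s>r$, then this marking serves $w_r,\dots,w_{r+s}$.
That event depends on two positions.
Lemmas~\ref{lem:count}, \ref{lem:mu} and~\ref{lem:spoiled}, together with $\sum_r|Z_r|\le Q$, give
\[ R-o(R)\le\sum_{s=1}^{\sigma}2s\cdot\frac{128s}{\eps H}\Bigl(2k^{-\lfloor(s-1)/2\rfloor}Q+Rn\Bigr)=O(Q/H)+O(R/\ell). \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
A program with $j$ rounds has $Q\le jW$, so the first bound follows from Lemma~\ref{lem:volume}.
For the second, we may assume $j\le R$.
Then $Q\le N^{2-\eps}$, and a good walk exists by Lemma~\ref{lem:mu}.
Its trajectory has at most $2j$ hops, so $R\le2j\Lambda$ by Lemma~\ref{lem:hop}.
\end{proof}

\subsection{A bound on block transfers}
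\label{sec:blocks}
Consider a PEM program with $T$ parallel I/Os.
Put $t=\log_dN\le\log N$ and $\Delta=\frac\eps4\log N$.
In this section we assume
\begin{equation}
\label{eq:fast}
R\ge\log N,\qquad t\ge\frac{192}\eps,\qquad T\le\frac{RH}{P\ell^6},\qquad T\le\eta\,\frac{RHt}{PB},
\end{equation}
and derive a contradiction for a sufficiently small constant $0<\eta\le1$.
By~\eqref{eq:vol} we have $Q\le3\eta RHt$, so Lemma~\ref{lem:spoiled} applies.

\paragraph{Description of programs}
List the individual I/Os by time, with the reads of each parallel step before its writes.
Cut the list into \emph{windows} of $n$ I/Os, the last of which may be shorter.
There are at most $1+R/\ell^2\le2R/\ell^2$ windows.
A written block is \emph{created} by its write operation, and a snapshot by the I/O that it follows.

Let a container $C$ be created in some piece.
There is a \emph{link} to $C$ from each block read in this piece so far, and from the snapshot at the start of the piece.
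The link begins with the I/O that read the block or created the snapshot, and it ends with the I/O that creates $C$.
Its \emph{delay} $g\ge1$ is the number of I/Os of this processor from its beginning to its end, both included.
Its \emph{length} is $2\log(2g)$.

Every hop of a trajectory follows a link, whose delay and length it inherits.
Consecutive hops share a parallel step only at a snapshot, and no step belongs to three hops.
So the delays on a trajectory add up to at most $2T$.

Number the containers created in a window in the order of their creation.
Relate $C'$ to $C$ if a path of links of total length at most $\Delta$ leads from $C'$ to $C$ through containers created in this window.
This relation is determined by the following data for each I/O of the window:
its processor, whether it reads or writes, whether a snapshot follows, and which I/O of the window, if any, wrote the block that it reads.
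Since $P\le H$, there are at most $(8H(n+1))^n<N^{3n}$ such descriptions.
We let $\mathcal F$ consist of equality and the relations of all these descriptions.
This family depends only on $N$, $k$ and $\eps$.

The links into a container have distinct delays, and $\sum_{g\ge1}(2g)^{-2}<1/2$.
Hence the sum of $2^{-\text{length}}$ over all paths into $C$ is at most $2$.
So at most $2^{\Delta+1}$ containers are related to $C$, and they hold at most $2N^{\eps/4}M\le N^{1-\eps/2}$ items.

\paragraph{Sampling the items}
Give each item an independent uniform \emph{priority} in $[0,1]$, independently of the walk.
Put $K=72000/\eps^2$.
An item is \emph{eligible for $s$} if $s\ge\sigma$ or its priority is at most $Ks/t$.

A \emph{schedule} is a non-decreasing map $\varphi$ from $\{0,\dots,R-1\}$ to the windows.
Given $\varphi$, each interval $(r,r+s]\subseteq(0,R]$ with $1\le s\le3\sigma$ defines a marking.
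Its relation is that of the window $\varphi(r)$.
The sets $Z$ and $Z'$ consist of the items created in this window that are eligible for $s$ and have level $r$ and $r+s$, respectively.
The place of an item is the number of its container, and its vertex is taken from its label.
The interval is \emph{served} if this marking serves $w_r,\dots,w_{r+s}$.
Let $X_\varphi$ be the number of steps that lie in served intervals.

In the next two lemmas, the expectation is over the priorities and a walk drawn from $\mu$.

\begin{lemma}
\label{lem:many}
$\E\max_\varphi X_\varphi\ge\frac34R-o(R)$.
\end{lemma}
\begin{proof}
For a good walk, let $\varphi(r)$ be the window in which the first item of its trajectory with frontier above $r$ is created.
This is a schedule.
We bound the number of steps that it leaves unserved.

\emph{Lengths of hops.}
Call a hop \emph{slow} if its delay exceeds $2d$.
If $d\ge M/B$, then no hop is slow, as all delays are at most $\lceil M/B\rceil+1\le2d$.
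Otherwise $d\ge H/(PB)$, and so $T\le Rtd$.
In both cases the slow hops have total delay at most $2Rtd$.
A hop that is not slow has length at most $2\log(4d)\le6\log d$.
A slow hop has length at most
\begin{equation}
\label{eq:slow}
6\log d+2\log\frac g{2d}\le6\log d+2\sqrt{g/d}.
\end{equation}
By~\eqref{eq:fast}, $6\log d\le\Delta/8$.
A hop longer than $\Delta/4$ thus has $g>2dN^{\eps/64}$, and there are at most $RtN^{-\eps/64}$ such hops.

\emph{Runs.}
A hop is a \emph{break} if it is irregular, if it is longer than $\Delta/4$, or if its two items are not created in a common window.
In particular, the first hop is a break.
A \emph{run} is a maximal sequence of consecutive hops that are not breaks.
The items of a run are compact and are created in one window.

There are $O(R/\ell^2)$ regular breaks, each with progress at most $\sigma$.
With Lemma~\ref{lem:spoiled}, all breaks together have expected progress $o(R)$.
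A run follows a regular break or starts at a spoiled position, and runs with positive progress start at distinct positions.
So the expected number of runs with positive progress is $O(R/\ell^2)$.

\emph{Anchors and legs.}
Cut each run greedily into \emph{groups} of hops of total length in $[\Delta/4,\Delta/2]$, followed by a remainder shorter than $\Delta/4$.
Among the items at which the hops of a group end, the one of least priority is its \emph{anchor}.
The anchors cut the run into \emph{legs}, each of length at most $\Delta$.
Hence, for any two items of a leg, the container of the earlier one is related to that of the later one.

A leg with progress at least $\sigma$ can be cut at its items into parts with progress in $[\sigma,3\sigma]$, since each hop has progress at most $\sigma$.
All items are eligible for these values, so the intervals of all parts are served.
The first and last legs of the runs therefore leave at most $2\sigma$ steps per run unserved, which is $o(R)$ in expectation.

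It remains to consider a leg between two anchors with progress $0<s<\sigma$.
Its interval is served unless an anchor is not eligible for $s$.
In that case $s$ is less than $t/K$ times the sum of the two priorities.
Call a group \emph{relevant} if it or a neighbouring group contains a hop with positive progress.
There are at most $3R$ relevant groups, they do not depend on the priorities, and they include the groups of both anchors.
The anchor of a group of $h$ hops has expected priority $1/(h+1)$, and it bounds at most two legs.
For a fixed walk, the expected number of steps lost in this way is thus at most $\frac2K\sum t/h$, where the sum is over the relevant groups.

Let a group have $h$ hops, and let its slow hops have total delay $g^*$.
By~\eqref{eq:slow} and the Cauchy--Schwarz inequality,
\[ \Delta/4\le6h\log d+2\sqrt{hg^*/d}. \]
One of the two summands is at least $\Delta/8$, and so
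\[ \frac th\le\frac{192}\eps+\frac{256\,t\,g^*}{d\Delta^2}. \]
Using $\sum g^*\le2Rtd$ and $t\le\log N=4\Delta/\eps$, we get $\sum t/h\le576R/\eps+8192R/\eps^2\le9000R/\eps^2$.
By the choice of $K$, the expected loss is at most $R/4$.
\end{proof}

\begin{lemma}
\label{lem:few}
$\E\max_\varphi X_\varphi\le O(\eta R)+o(R)$.
\end{lemma}
\begin{proof}
Fix the priorities, and let $Q_s$ be the number of items that are eligible for $s$.
We first consider the stationary walk and write $\E_0$ for its expectation.
By Lemma~\ref{lem:count}, every schedule satisfies
\[ \E_0X_\varphi\le Y:=\sum_{s=1}^{3\sigma}\frac{128s^2}{\eps H}\Bigl(2k^{-\lfloor(s-1)/2\rfloor}Q_s+Rn\Bigr). \]
Over the priorities, $\E Q_s\le KsQ/t\le3K\eta sRH$ for $s<\sigma$.
For $s\ge\sigma$, \eqref{eq:par} gives $k^{-\lfloor(s-1)/2\rfloor}Q_s\le3RH/\log N$.
Hence
\begin{equation}
\label{eq:Y}
\E Y=O(\eta R)+O(\sigma^3R/\log N)+O(\sigma^3R/\ell^4)=O(\eta R)+o(R).
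\end{equation}

Next we bound an exponential moment, as in proofs of the expander Chernoff bound (cf.~\cite{Hea08}).
Fix $\varphi$ and extend the stationary walk in both directions.
Write $X_\varphi=\sum_{i=1}^Rf_i$, where $f_i$ indicates that step $i$ lies in a served interval.
It depends only on $w_{i-3\sigma},\dots,w_{i+3\sigma}$.
Define the matrix
\[ F_i(u,v)=\E_0\bigl[e^{f_i}\cdot[w_{i+3\sigma}=v]\bigm|w_{i-3\sigma}=u\bigr]. \]
Entrywise $0\le F_i\le e\,\Pi^{6\sigma}$, so $\|F_i\|\le e$.
Also $\|JF_iJ\|=\E_0e^{f_i}=1+(e-1)\E_0f_i$.
Since $\|\Pi^\sigma-J\|\le\lambda^\sigma$,
\[ \|\Pi^\sigma F_i\Pi^\sigma\|\le\|JF_iJ\|+2e\lambda^\sigma\le\exp(2\E_0f_i+6\lambda^\sigma). \]
Let $I$ be the set of steps in one residue class modulo $8\sigma$.
Then $\E_0\exp(\sum_{i\in I}f_i)$ is $1/N$ times the sum of the entries of $\prod_{i\in I}\Pi^\sigma F_i\Pi^\sigma$, and hence at most the product of the norms.
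H\"older's inequality over the $8\sigma$ classes gives
\[ \E_0\exp\frac{X_\varphi}{8\sigma}\le\exp\frac{2Y+6\lambda^\sigma R}{8\sigma}. \]

As there are at most $2R/\ell^2$ windows, the number of schedules is $\exp(O(R\log\ell/\ell^2))$.
By Lemma~\ref{lem:mu}, passing from $\E_0$ to $\E_\mu$ costs a factor $\exp(O(R/\log N))$.
Jensen's inequality now yields
\[ \E_\mu\max_\varphi X_\varphi\le8\sigma\ln\sum_\varphi\E_\mu\exp\frac{X_\varphi}{8\sigma}
\le2Y+6\lambda^\sigma R+O\Bigl(\frac{\sigma R\log\ell}{\ell^2}+\frac{\sigma R}{\log N}\Bigr)=2Y+o(R). \]
Averaging over the priorities and using~\eqref{eq:Y} proves the lemma.
\end{proof}

\subsection{Combining the bounds}
\begin{proof}[Proof of Theorem~\ref{thm:io}]
Lemmas~\ref{lem:graph} and~\ref{lem:count} hold with high probability, and neither refers to $R$, $M$, $B$ or $P$.
Let a program perform $T$ parallel I/Os.
Lemma~\ref{lem:volume} and~\eqref{eq:vol} give $T=\Omega(RH/(PB))$.
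This proves the theorem if $t<192/\eps$.

Now let $t\ge192/\eps$.
If $R<\log N$, we run the program $j=\lceil(\log N)/R\rceil$ times in a row, each time on the previous output and on a fresh copy of the precomputed blocks.
In all variants of the task, this gives a program for degree $jR\in[\log N,2\log N]$ with $jT$ parallel I/Os.
Since the claimed bound is linear in $R$, we may assume $R\ge\log N$.

For a sufficiently small constant $\eta$, Lemmas~\ref{lem:many} and~\ref{lem:few} contradict each other.
So one of the two bounds on $T$ in~\eqref{eq:fast} fails, and
\[ T>R\cdot\min\Bigl\{\frac H{P\ell^6},\ \eta\,\frac H{PB}\log_dN\Bigr\}. \]
Together with $T=\Omega(RH/(PB))$, this is the claimed bound.
For $B\ge\ell^6\log_dN$ it matches the first row of Table~\ref{tab}.
\end{proof}

\end{document}
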